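# Tight Bounds on Lossless Outlier Removal for k-center with Separated Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study outlier removal as a task of its own for the $k$-center problem with $z$ outliers. A removal step is *lossless* if the remaining points can be covered by $k$ balls of the optimal radius $r^*$. The step need not find these balls, so the hardness of $k-$center does not rule it out. We determine how many points it must delete when the outliers are far from the inliers, an assumption recently used for massively parallel computation (MPC). Let $K=\min\{k,z\}$. In every metric space, deleting $(\frac12+o(1))z\ln^2K$ points suffices in polynomial time, and the constant $\frac12$ is optimal unless NP = RP. If the radius may grow by a factor $\alpha\in(1,2)$, the optimal number is $(t+o(1))z\ln K$, where $t$ is the largest integer with $\alpha^t<2$. Without separation, even $n^{1-\epsilon}$ deletions for a single outlier cannot guarantee a factor below 2 unless NP = RP. In constant-dimensional Euclidean space, we give a lossless fully-scalable MPC algorithm that deletes $O(z)$ points in $O(1)$ rounds.

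## Introduction

The $k$-center problem asks for $k$ balls of the smallest possible radius that cover a given set of $n$ points. It has a 2-approximation (Gonzalez 1985), and any smaller ratio is NP-hard (Hsu and Nemhauser 1979). Since one noisy point can determine the radius, Charikar et al. (2001) introduced the $(k,z)$-center problem, in which $z$ points may stay uncovered. Chakrabarty, Goyal, and Krishnaswamy (2016) obtained the optimal ratio 2 for this version.

Several works treat these problems in the MPC model. De Berg, Biabani, and Monemizadeh (2023) constructed coresets for $(k,z)$-center. Czumaj et al. (2025) gave a fully-scalable $(2+\epsilon)$-approximation for low-dimensional $k$-center without outliers. Wu et al. (2025) gave a fully-scalable $O(\log^*n)$-approximation with outliers, using extra centers and $(1+\epsilon)z$ deletions. Their algorithm combines an outliers-removal step with the truncation of light points. Its analysis assumes that $z$ is large compared with $k$, and that every outlier is at distance at least $4c_\rho r^*$ from every inlier, for a constant $c_\rho\ge1$.

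Outlier removal has also been studied as preprocessing for an arbitrary clustering algorithm. For $k$-means, Im et al. (2020) delete $O(kz)$ points and lose a factor 9. For $k$-center, Jiang and Zhou (2026) delete $z$ points and lose a factor 3, provided that every optimal cluster has at least $3z$ points. The reductions of Agrawal et al. (2023) and Jaiswal and Kumar (2023) for $k$-median and $k$-means lose only $1+\epsilon$, but they produce a number of instances exponential in $z$. To our knowledge, no polynomial-time removal step for metric $k$-center was known to lose less than a factor 2 while deleting $z\cdot\mathrm{polylog}(n)$ points.

This leads to the following question. *If the outliers are far from the inliers, how many points must an efficient algorithm delete to be sure that it has lost nothing?* It cannot compute $r^*$, and it cannot check its own answer. On the other hand, the usual hardness proof does not apply, since for $z=0$ there is nothing to do.

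### Our Contribution

We call an instance *$\gamma$-separated* if, in some optimal solution, every outlier is at distance more than $\gamma r^*$ from every inlier. The instances of Wu et al. are $\gamma$-separated for every $\gamma<4$. An *$\alpha$-filter* is a deterministic algorithm that, given $(P,k,z)$, returns a set $D\subseteq P$ such that $k$ balls of radius $\alpha r^*$ can cover $P\setminus D$. A 1-filter is called *lossless*.

Our filters do not try to identify the outliers. They delete enough inlier clusters that the freed centers can serve whichever outliers remain. The amount needed depends on covering numbers that can only be approximated, at a radius that is known only within a factor 2. Each uncertainty costs a logarithmic factor, and we show that the two costs must multiply. The main ingredients are as follows.

- We delete sets according to a fixed sequence of targets, each at the largest radius where it can be met. One run then works for every possible value of $r^*$.
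- We truncate the light remainder of a greedy cover, which replaces $\ln z$ by $\ln\min\{k,z\}$.
- We build instances that hide both the outliers and the optimal radius. A filter that deletes too few points must exclude one hiding place, and repeated exclusions solve satisfiability.

Let $K=\min\{k,z\}$. For $\alpha\in(1,2)$, let $t(\alpha)$ be the largest integer $t$ with $\alpha^t<2$. Put
$$f_1(K)=\tfrac12\ln^2K,\qquad f_\alpha(K)=t(\alpha)\ln K\quad(1<\alpha<2).$$

**Theorem 1.** *For 2-separated instances in arbitrary metric spaces, there is a polynomial-time lossless filter that deletes at most $z(\frac12\ln^2K+6\ln K+10)$ points. For each fixed $\alpha\in(1,2)$, there is a polynomial-time $\alpha$-filter that deletes at most $z\,(t(\alpha)(\ln K+4)+1)$ points.*

**Theorem 2.** *Fix $\alpha\in[1,2)$, $\epsilon>0$ and $\gamma\ge2$. Unless NP = RP, no polynomial-time $\alpha$-filter for $\gamma$-separated instances deletes at most $(1-\epsilon)f_\alpha(K)z$ points whenever $K$ is sufficiently large. This holds for instances with $z\le k$, and also for instances with $z\ge k^2$.*

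For $\alpha\ge2$, the 2-approximation already gives a filter with $z$ deletions. Thus the leading term is determined for every fixed $\alpha$. The next result shows that separation cannot be dropped.

**Theorem 3.** *Fix $\alpha\in[1,2)$ and $\epsilon\in(0,1)$. Unless NP = RP, no polynomial-time $\alpha$-filter for general instances deletes at most $n^{1-\epsilon}$ points, even when $z=1$.*

In the geometric setting of Wu et al., both logarithms disappear.

**Theorem 4.** *Fix $d\ge1$, $\delta\in(0,1)$ and $\gamma>2$. For $\gamma$-separated instances in $\mathbb R^d$ with polynomial aspect ratio, there is a lossless MPC filter that deletes $O(z)$ points. It runs in $O(1)$ rounds with local space $O(n^\delta)$ and total space $O(n\log n)$.*

## Preliminaries

Let $P$ be a metric space with $n$ points, and let $k,z\ge1$. Balls are closed and centered at points of $P$. For $Q\subseteq P$, let $\kappa_r(Q)$ be the least number of balls of radius $r$ that cover $Q$. Let $\lambda_r(Q)\le\kappa_r(Q)$ be the least total weight of a fractional cover, which is computable by linear programming. If $Q\ne\emptyset$, then $\lambda_r(Q)\ge1$. Removing one point from $Q$ lowers $\kappa_r(Q)$ by at most one.

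The optimal radius $r^*$ is the least $r$ such that $\kappa_r(P\setminus Z)\le k$ for some $Z$ with $|Z|\le z$. In a separated instance, $Z^*$ denotes an optimal outlier set that witnesses the separation. An $\alpha$-filter must ensure that $\kappa_{\alpha r^*}(P\setminus D)\le k$.

**Computational Model.** Theorems 1–3 concern sequential algorithms. In Theorem 4, centers may lie anywhere in $\mathbb R^d$, and $r^*$ is defined accordingly. The input is spread over machines with $O(n^\delta)$ words each. Sorting, prefix sums and broadcasting take $O(1)$ rounds (Goodrich 1999; Goodrich, Sitchinava, and Zhang 2011).

**Remark 5.** A deleted point need not be covered, but its location remains available as a center. Hence enlarging $D$ preserves correctness. If centers must be surviving points, one can run our lossless filter with $K$ replaced by $z$. It then deletes only whole components, as defined below, and no deleted point is needed as a center.

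## Algorithm for Outlier Removal

In this section, we prove Theorem 1. We first run the algorithm of Chakrabarty, Goyal, and Krishnaswamy (2016). In polynomial time it returns a radius $R\in[r^*,2r^*]$ and a set $Z_0$ with $|Z_0|\le z$ and $\kappa_R(P\setminus Z_0)\le k$. Let $\mathcal R$ be the set of pairwise distances in $[0,R]$, including $0$. Then $r^*\in\mathcal R$.

Join two points if their distance is at most $R$, and call the connected components of this graph *components*. By 2-separation, $Z^*$ is a union of components. A ball of radius $r\le R$ lies in one component, so $\kappa_r$ is additive over components.

Set $\Lambda=\ln K$ and $\tau=z/K\ge1$. The *value* of a component $C$ at radius $r\le R$ is
$$\mu_r(C)=\min\{\lambda_r(C),\,|C|/\tau\}.$$
We extend $\mu_r$ additively to unions of components. It is nonincreasing in $r$ and is at most $\kappa_r$. Moreover, $\mu_r(Z^*)\le K$. Call $r\le R$ *admissible* if $\mu_r(P)\le k+K$. Every $r\in[r^*,R]$ is admissible.

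Both filters rely on the following exchange of inliers for outliers.

**Lemma 6.** *Let $r\in[r^*,R]$, let $U\subseteq P$, and let $V$ be a union of components. If $\kappa_r(Z^*\setminus(U\cup V))\le\mu_r(V\setminus Z^*)$, then $\kappa_r(P\setminus(U\cup V))\le k$.*

*Proof.* By additivity, the inliers outside $V$ need at most $k-\kappa_r(V\setminus Z^*)\le k-\mu_r(V\setminus Z^*)$ balls. Add a cover of the surviving outliers. ∎

### Truncation Algorithm

A fractional cover of an outlier component can be smaller than an integral one by a factor of order $\ln z$. Algorithm 1 reduces this gap by giving up the points that a greedy cover would reach only with light balls. Discarding points below a weight threshold is an idea used by Wu et al. (2025), and the charging argument is the classical one of Lovász (1975).

> **Algorithm 1: TR$(C,r,\tau)$**
>
> **Input:** A component $C$, a radius $r\le R$ and the threshold $\tau$.
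> **Output:** A set $U_r(C)\subseteq C$.
>
> 1. Set $U\leftarrow C$.
> 2. While some ball of radius $r$ contains at least $\tau$ points of $U$, choose one containing the most, and remove its points from $U$.
> 3. Return $U$.

**Lemma 7.** *The sets returned by Algorithm 1 have the following properties.*

*(a) $|U_r(C)|\le\tau\mu_r(C)$, and $U_r(C)=\emptyset$ if $\tau=1$. If $r$ is admissible, then $\sum_C|U_r(C)|\le2z$.*

*(b) If $\mu_{r'}(C)<1$ for some $r'$, then $U_r(C)=C$ for every $r$.*

*(c) For every $h\ge0$, we have $\kappa_r(C\setminus U_r(C))\le h\mu_r(C)+e^{-h}|C|/\tau$.*

*Proof.* Write $\lambda=\lambda_r(C)$ and $\mu=\mu_r(C)$.

(a) At termination each ball contains fewer than $\tau$ points of $U$. Summing over a fractional cover gives $|U|\le\tau\lambda$, and also $|U|\le|C|$. If $\tau=1$, no point remains. If $\tau>1$, then $K=k$, so an admissible $r$ satisfies $\tau\mu_r(P)\le2z$.

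(b) Since $\lambda_{r'}(C)\ge1$, we have $|C|<\tau$, and no ball is chosen.

(c) When $x$ points remain, the chosen ball contains at least $\max\{\tau,x/\lambda\}$ of them. The number of chosen balls is therefore at most
$$\int_0^{|C|}\min\Big\{\frac1\tau,\frac\lambda x\Big\}\,dx=\mu\Big(1+\ln\frac{|C|}{\tau\mu}\Big).$$
Apply $\ln y\le y-1$ with $y=e^{-h}|C|/(\tau\mu)$. ∎

### Lossless Outliers-Removal Algorithm

Algorithm 2 has two stages. The first truncates each component at a geometrically thinned set of radii. The second deletes $L$ sets of at most $z$ points each, whose values meet decreasing targets. Taking each set at the largest possible radius has a useful consequence. Either the set meets its target at $r^*$ as well, or the surviving outliers have value below that target.

The parameters are
$$h(x)=\sqrt{2x+9}-3,\qquad v(x)=Ke^{-h(x)},\qquad w_i=\max\{1,v(i)\},$$
$$T=\tfrac12\Lambda^2+3\Lambda,\qquad L=\lceil T\rceil+\lceil\Lambda\rceil+4,\qquad\eta=\frac1{\Lambda+1}.$$
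Note that $v(0)=K$, $h(T)=\Lambda$ and $v(T)=1$.

> **Algorithm 2: LOR$(P,k,z)$**
>
> **Input:** A 2-separated instance.
> **Output:** A set $D\subseteq P$.
>
> 1. Let $r_0$ be the least admissible radius in $\mathcal R$. Set $U,V\leftarrow\emptyset$.
> 2. **Stage 1.** For each component $C$, add $U_{r_0}(C)$ to $U$. Then scan the larger radii $r\in\mathcal R$ in increasing order. Add $U_r(C)$ to $U$ whenever $\mu_r(C)<\mu_{r'}(C)/(1+\eta)$, where $r'$ is the last radius used for $C$.
> 3. **Stage 2.** For $i=1,\dots,L$, find the largest $\rho_i\in\mathcal R$ for which some union $Y_i$ of components outside $V$ has $|Y_i|\le z$ and $\mu_{\rho_i}(Y_i)\ge w_i$. If there is none, set $\rho_i=-1$ and $Y_i=\emptyset$. Add $Y_i$ to $V$.
> 4. Return $D=U\cup V$.

For each radius, the search in step 3 is a knapsack problem with integer capacity $z$. Dynamic programming solves it exactly, so the algorithm runs in polynomial time. We first analyze Stage 1.

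**Lemma 8.** *We have $|U|\le2z(\Lambda+2)$. For every component $C$ and every $h\in[0,\Lambda]$,*
$$\kappa_{r^*}(C\setminus U)\le(h+1)\mu_{r^*}(C)+e^{-h}|C|/\tau.$$

*Proof.* If $\tau=1$, then $U=\emptyset$. Otherwise, Lemma 7(a) and a geometric sum give
$$|U|\le(1+1/\eta)\,\tau\mu_{r_0}(P)\le2z(\Lambda+2).$$
Since $r_0\le r^*$, there is a last radius $r'\le r^*$ used for $C$. It satisfies $\mu_{r'}(C)\le(1+\eta)\mu_{r^*}(C)$. Apply Lemma 7(c) at $r'$ and use $\eta h\le1$. ∎

The next lemma says that the later targets can pay for any target that is missed.

**Lemma 9.** *For every integer $i\in[0,T]$, we have $\sum_{l=i+1}^Lw_l\ge(h(i)+3)\,v(i)$.*

*Proof.* The inverse of $h$ is $h\mapsto h^2/2+3h$. Substitution gives $\int_x^\infty v=(h(x)+4)v(x)$. Since $v$ is decreasing,
$$\sum_{l>\lceil T\rceil}v(l)\le\int_T^\infty v=\Lambda+4\le L-\lceil T\rceil.$$
It follows that
$$\sum_{l=i+1}^Lw_l\ge\sum_{l>i}v(l)\ge\int_i^\infty v-v(i)=(h(i)+3)\,v(i).\qquad∎$$

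We can now prove the first half of Theorem 1.

**Lemma 10.** *Algorithm 2 is lossless, and $|D|\le z(\frac12\Lambda^2+6\Lambda+10)$.*

*Proof.* The size bound follows from Lemma 8 and $L\le\frac12\Lambda^2+4\Lambda+6$.

Write $\mu=\mu_{r^*}$. Let $i$ be the last index with $\rho_i<r^*$, or $i=0$ if there is none. Put $Z'=Z^*\setminus(Y_1\cup\dots\cup Y_i)$. If $i\ge1$, then $\mu(Z')<w_i$, since otherwise $Z'$ would have been a valid choice at radius $r^*$ in iteration $i$. If $i=0$, then $\mu(Z')\le K=v(0)$.

Suppose that $i>T$. Then $w_i=1$, and Lemma 7(b) gives $Z'\subseteq U$. Every outlier is deleted, so the output is lossless.

Suppose that $i\le T$. Then $\mu(Z')\le v(i)$. Summing Lemma 8 over the components of $Z'$ with $h=h(i)$ gives
$$\kappa_{r^*}(Z'\setminus U)\le(h(i)+1)v(i)+e^{-h(i)}K=(h(i)+2)v(i).$$
For $l>i$ we have $\rho_l\ge r^*$, and hence $\mu(Y_l)\ge w_l$. These sets are disjoint, and their outliers lie in $Z'$. By Lemma 9,
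$$\mu(V\setminus Z^*)\ge\sum_{l=i+1}^Lw_l-\mu(Z')\ge(h(i)+2)v(i).$$
Lemma 6 completes the proof. ∎

### Approximate Outliers-Removal Algorithm

When $\alpha>1$, a constant number of radii suffices, and Algorithm 3 treats them independently.

> **Algorithm 3: AOR$(P,k,z,\alpha)$**
>
> **Input:** A 2-separated instance and $\alpha\in(1,2)$.
> **Output:** A set $D\subseteq P$.
>
> 1. Set $t=t(\alpha)$ and $D\leftarrow Z_0$.
> 2. For each admissible radius $\rho=2^{-j/(t+1)}R$ with $j\in\{1,\dots,t\}$, perform steps 3–5.
> 3. Set $U\leftarrow\bigcup_CU_\rho(C)$ and $V\leftarrow\emptyset$.
> 4. Repeat $\lceil\Lambda\rceil+1$ times: add to $V$ a union $Y$ of components outside $V$ that maximizes $\mu_\rho(Y)$ subject to $|Y|\le z$.
> 5. Add $U\cup V$ to $D$.
> 6. Return $D$.

**Lemma 11.** *Algorithm 3 is an $\alpha$-filter, and $|D|\le z(t(\Lambda+4)+1)$.*

*Proof.* Each radius contributes at most $2z+(\Lambda+2)z$ points.

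Among the radii $2^{-j/(t+1)}R$ with $0\le j\le t$, let $\rho$ be the least one that is at least $r^*$. Since $R\le2r^*$ and $\alpha^{t+1}\ge2$, we have $\rho\le\alpha r^*$. If $\rho=R$, deleting $Z_0$ suffices.

Otherwise, consider the sets $U,V$ built for $\rho$, and let $y=\mu_\rho(Z^*\setminus V)$. If $y<1$, every outlier is deleted by Lemma 7(b), so assume $y\ge1$. In each repetition of step 4, the outliers not yet in $V$ form a valid choice. Thus the chosen set satisfies $\mu_\rho(Y)\ge y+\mu_\rho(Y\cap Z^*)$. Summing gives $\mu_\rho(V\setminus Z^*)\ge(\Lambda+1)y$. By Lemma 7(c) with $h=\Lambda$, the surviving outliers need at most $\Lambda y+1\le(\Lambda+1)y$ balls of radius $\rho$. Lemma 6 applies. ∎

## Lower Bounds for Outlier Removal

In this section, we prove Theorems 2 and 3. A filter returns no centers, so we cannot read a satisfying assignment from its output. We use it to exclude one candidate at a time. This kind of pruning comes from structural complexity (Selman 1979; Ogiwara and Watanabe 1991).

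Throughout, $\varphi$ is a CNF formula with $\nu$ variables and exactly one satisfying assignment $x^*$. Let $s$ be a sufficiently large bound on the size of $\varphi$ with any one clause added. The *elimination task* is, given $m$ distinct binary strings of equal length at most $\nu$, to name one that is not a prefix of $x^*$. At most one of the strings is a prefix. If none is, every answer is correct. We therefore run filters with a time limit, answer arbitrarily if they violate their time or size bound, and analyze only the case where a prefix is present.

**Lemma 12.** *If, for some $m=\mathrm{poly}(s)$, the elimination task can be solved in polynomial time with error probability $2^{-\Omega(s)}$, then NP = RP.*

*Proof.* Maintain a list that contains a prefix of $x^*$, starting with the empty string. Extend every string by one bit in both ways, and eliminate strings until fewer than $m$ remain. After $\nu$ rounds, test the remaining assignments. This finds $x^*$ with high probability. By Valiant and Vazirani (1986), a randomized polynomial-time algorithm that solves uniquely satisfiable formulas implies NP = RP. ∎

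### Instances without Separation

We regard a graph as a metric space with distance 1 on edges and distance 2 on non-edges. For $1\le r<2$, balls of radius $r$ are closed neighborhoods. An *anchor* of a clique is a vertex of the clique with no neighbor outside it.

For a CNF formula $\psi$, define a graph $F(\psi,M)$ as follows. Each variable has a clique consisting of its two literals and $M$ anchors. Each clause has $M$ vertices, adjacent exactly to its literals. Suppose that fewer than $M$ vertices are deleted. Any cover of the rest still has a center in every clique. If it has just one center per clique and no others, then the chosen literals satisfy every clause.

*Proof of Theorem 3.* Let $m=M=s^{\lceil2/\epsilon\rceil}$, and let $p_1,\dots,p_m$ be the given strings. Add to $F(\varphi,M)$ one vertex $q_i$ for each $i$, adjacent to the literals that contradict $p_i$. Set $k=\nu$ and $z=1$. The literals of $x^*$ cover everything except at most one $q_i$, so $r^*\le1$.

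Since $n\le4sM$, we have $n^{1-\epsilon}<M$. Hence some $q_i$ survives the filter. The survivors are covered by $\nu$ closed neighborhoods, one centered in each clique. The chosen literals satisfy $\varphi$, so they agree with $x^*$. One of them is adjacent to $q_i$, so $p_i$ is not a prefix of $x^*$. Lemma 12 applies. ∎

### Set Cover Gadget

Theorem 2 requires hard covering instances whose size and optimum can both be prescribed. We obtain them by adapting the standard reduction to set cover (Lund and Yannakakis 1994; Feige 1998; Moshkovitz 2015).

A *label cover* instance is a bipartite multigraph with edge set $E$, an alphabet $\Sigma$, and a possibly partial map $\pi_f:\Sigma\to\Sigma$ for each edge $f$. A labeling satisfies $f$ if $\pi_f$ sends the label of the left endpoint to that of the right endpoint.

**Lemma 13** (Dinur and Steurer 2014, Corollary 1.4). *A formula of size at most $s$ can be reduced in time $\mathrm{poly}(s)$ to a label cover instance with $|E|,|\Sigma|\le\mathrm{poly}(s)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $(\log s)^{-3}$ fraction of them.*

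**Lemma 14.** *Fix $\theta\in(0,1/10)$. There is an integer $a\ge\theta^{-2}$ such that the following holds for large $s$ and $N=s^a$. Given a formula $\psi$ of size at most $s$ and an integer $c\in[N^\theta,N^{1-\theta}]$, we can build in randomized polynomial time a graph $G(\psi,c)$ on $N$ vertices such that:*

*(a) It has $c$ disjoint cliques, each with at least $(1-\theta)N/c$ anchors.*

*(b) If $\psi$ is satisfiable, it has a dominating set of size $c$.*

*(c) Otherwise, with probability at least $1-e^{-s}$, every dominating set has size at least $(1-6\theta)c\ln(N/c)$.*

*Proof.* Apply Lemma 13 to $\psi$. Put $u=N/c$, $b=\lceil1/\theta\rceil$ and $\ell=\lfloor(1-2\theta)(b-1)\ln u\rfloor=O(\log s)$.

Let $\Omega$ consist of $\lceil2su^{1-2\theta}\rceil$ independent uniform maps $\omega:\Sigma\to\{1,\dots,b\}$. A *pattern* assigns one forbidden value to each of at most $\ell$ symbols. A random map avoids a given pattern with probability at least $(1-1/b)^\ell\ge u^{-(1-2\theta)}$. There are at most $(b|\Sigma|+1)^\ell\le e^s$ patterns. So with probability at least $1-e^{-s}$, every pattern is avoided by some $\omega\in\Omega$. We assume this when proving (c).

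*Construction.* A *test* is a tuple $\xi=(e_1,f_1,\dots,e_b,f_b)$ of edges in which all $f_i$ share their right endpoint, and $e_i$ shares its left endpoint with $f_i$. The base graph has a clique $\{(e,\sigma):\sigma\in\Sigma\}$ for each $e\in E$. For each pair $(\xi,\omega)$ it has $\ell|E|$ further vertices. These are adjacent exactly to the vertices $(e_i,\sigma)$ with $\omega(\pi_{f_i}(\sigma))=i$, for $i=1,\dots,b$.

There is a constant $a'\ge1$, depending only on $\theta$, such that $|E|\le s^{a'}$ and the base graph has at most $s^{a'}u^{1-2\theta}$ vertices. Choose $a=\lceil a'/\theta^2\rceil$. Then $|E|\le\theta c$, and the base graph has at most $u^{1-\theta}\le\theta u/2$ vertices.

Take $\lfloor c/|E|\rfloor$ disjoint copies of the base graph. Together they have at most $\theta N/2$ vertices and between $(1-\theta)c$ and $c$ cliques. Add empty cliques until there are $c$, and distribute new anchors evenly among all cliques until there are $N$ vertices. This gives (a).

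*Completeness.* Take a labeling that satisfies all edges. In the clique of $e$, choose the label of the left endpoint of $e$. In each added clique, choose any vertex. If the right vertex of $\xi$ has label $y$, the vertices of $(\xi,\omega)$ are dominated from the clique of $e_{\omega(y)}$. This gives (b).

*Soundness.* Suppose that a dominating set has at most $(1-\theta)|E|\ell/b$ vertices in some copy, counting its anchors. Let $\Gamma(e)$ be the set of $\sigma$ for which $(e,\sigma)$ is chosen in this copy. Each pair $(\xi,\omega)$ has an unchosen vertex, so it is dominated by some $(e_i,\sigma)$ with $\sigma\in\Gamma(e_i)$.

Draw a right vertex with probability proportional to its degree. Independently for each $i$, draw a uniform edge $f_i$ at that vertex and a uniform edge $e_i$ at the left endpoint of $f_i$. Each $e_i$ is uniform in $E$. By Markov's inequality, $\sum_i|\Gamma(e_i)|\le\ell$ with probability at least $\theta$. In that event there are $i\ne i'$, $\sigma\in\Gamma(e_i)$ and $\sigma'\in\Gamma(e_{i'})$ with $\pi_{f_i}(\sigma)=\pi_{f_{i'}}(\sigma')$. Indeed, otherwise the pairs $(\pi_{f_i}(\sigma),i)$ form a pattern, and a map avoiding it gives an undominated vertex.

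Now draw $\sigma_i\in\Gamma(e_i)$ uniformly and independently, and set $y_i=\pi_{f_i}(\sigma_i)$ when this is defined. By symmetry, $y_1$ and $y_2$ are defined and equal with probability at least $\theta/(b\ell)^2$. Label each left vertex by a uniform element of $\Gamma(e)$, for a uniform edge $e$ at that vertex. Label each right vertex by an independent sample of $y_2$ conditioned on that vertex. Choose undefined labels arbitrarily. The expected fraction of satisfied edges is at least $\theta/(b\ell)^2>(\log s)^{-3}$, so $\psi$ is satisfiable.

Thus, for unsatisfiable $\psi$, every dominating set has size at least $(1-\theta)^2c\ell/b$. Since $\ell/b\ge(1-4\theta)\ln u$, this gives (c). ∎

### Hiding the Outliers and the Radius

Keep $\theta$ and $N$ as in Lemma 14. Let $J\le(\ln N)/\theta$. Choose integers $c_1>\dots>c_J$ in $[N^\theta,N^{1-\theta}]$, and radii $1=r_1<\dots<r_{J+1}\le2$ with $\alpha r_j<r_{j+1}$.

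Put $m_j=\lceil N\ln^2N/c_j\rceil$ and $m=\sum_jm_j$. Index the given strings as $p_{j,i}$, with $j\le J$ and $i\le m_j$. Let $\psi_{j,i}$ be $\varphi$ together with the clause that forbids the prefix $p_{j,i}$. Let $\psi_j$ be $\varphi$ together with all $m_j$ such clauses for index $j$. The instance consists of two kinds of blocks, with distance $2\gamma$ between different blocks.

**Level blocks.** The block $A_{j,i}$ of level $j$ is $G(\psi_{j,i},c_j)$ with one change: one anchor has distance $r_{j+1}$ to all its non-neighbors. All distances within a block lie in $[1,2]$, so the triangle inequality holds. For $1\le r<r_{j+1}$, balls are closed neighborhoods. For $r\ge r_{j+1}$, one ball covers the block.

**Control blocks.** These make one value of $k$ tight whichever string is the prefix. Obtain $\psi'_j$ from $\psi_j$ by adding a new variable $y$ to every clause and then adding the clause $\neg y$. Let $H_j=F(\psi_j',N^2)$. At any radius in $[1,2)$, this block needs exactly $\nu+1$ balls if $\psi_j$ is satisfiable, and exactly $\nu+2$ otherwise, as one may take both $y$ and $\neg y$. Deleting fewer than $N^2$ points changes neither number. Define
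$$k_0=\sum_lm_lc_l,\qquad k_j=\sum_{l<j}m_l+\sum_{l\ge j}m_lc_l-c_j.$$
Include $k_0-k_j$ copies of $H_j$ for each $j$, and let $g$ be the total number of control blocks. Finally, set $k=k_0+g(\nu+1)$ and $z=N$.

Since $k_0\le2JN\ln^2N$, $g\le Jk_0$ and $\nu\le N^{\theta^2}$, we have $N\le k\le N^{1+\theta}$. We assume that Lemma 14(c) holds, which fails with probability $2^{-\Omega(s)}$. The next lemma identifies an optimal solution.

**Lemma 15.** *If $p_{j,i}$ is a prefix of $x^*$, then $\kappa_r(P\setminus A_{j,i})=k$ for all $r\in[r_j,r_{j+1})$. Moreover, $r^*=r_j$, and the instance is $\gamma$-separated.*

*Proof.* Among the formulas $\psi_{l,i'}$ and $\psi_l$, only $\psi_{j,i}$ and $\psi_j$ are unsatisfiable. For $r\in[r_j,r_{j+1})$, the level blocks other than $A_{j,i}$ need $k_j$ balls, and the control blocks need $g(\nu+1)+k_0-k_j$. The total is $k$, so $r^*\le r_j$.

Let $r<r_j$. If $j>1$, the blocks of level $j-1$ need at least $m_{j-1}(c_{j-1}-1)>N$ additional balls. If $j=1$, balls are singletons, and the other blocks of level 1 need $(m_1-1)(N-c_1)>N$ additional balls. In both cases $\kappa_r(P)>k+z$, so $r$ is infeasible. Hence $r^*=r_j<2$, and $A_{j,i}$ is an optimal outlier set at distance $2\gamma>\gamma r^*$ from the inliers. ∎

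A filter with a small budget cannot provide for all levels at once. Below we use the convention $1/c_0=0$.

**Lemma 16.** *Suppose that a polynomial-time $\alpha$-filter deletes at most $\beta N$ points from the instances of Lemma 15, where $\beta\le\ln^2N$ and*
$$\beta<(1-8\theta)\sum_{j=1}^J\Big(1-\frac{c_j}{c_{j-1}}\Big)\ln\frac N{c_j}.\tag{1}$$
*Then NP = RP.*

*Proof.* Let the output $D$ contain $x_lN$ points from the blocks of level $l$, and put $S_j=\sum_{l\ge j}x_lc_l$. Summation by parts gives
$$\beta\ge\sum_jx_j=\sum_jS_j\Big(\frac1{c_j}-\frac1{c_{j-1}}\Big).$$
By (1), we can find a level $j$ with
$$S_j<(1-8\theta)\,c_j\ln(N/c_j).\tag{2}$$
Choose $i$ with $|D\cap A_{j,i}|\le\beta N/m_j\le c_j$. We claim that $p_{j,i}$ is not a prefix of $x^*$.

Suppose it is. By Lemma 15, $r=\alpha r^*$ lies in $[r_j,r_{j+1})$, and the blocks other than $A_{j,i}$ need $k$ balls of radius $r$. Deleting $D$ saves no ball in a control block. It saves at most $\beta$ balls in levels below $j$, since such a block must be deleted entirely. In a level $l\ge j$, saving a ball requires deleting all anchors of a clique. By Lemma 14(a), these levels save at most $S_j/(1-\theta)$ balls. Adding the bound of Lemma 14(c) for $A_{j,i}$, less its deleted points, gives
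$$\kappa_r(P\setminus D)\ge k-\beta-\frac{S_j}{1-\theta}+(1-6\theta)c_j\ln\frac N{c_j}-c_j.$$
For large $N$ we have $\beta+c_j\le\theta c_j\ln(N/c_j)$. Since $(1-8\theta)/(1-\theta)\le1-7\theta$, inequality (2) makes the right side larger than $k$. This contradicts the guarantee of the filter. The claim follows, and Lemma 12 applies. ∎

It remains to choose the levels.

*Proof of Theorem 2.* Suppose that the filter exists, and put $\beta=(1-\epsilon)f_\alpha(N^{1+\theta})$. For large $N$ we have $\beta\le\ln^2N$. Our instances have $K=z=N\le k$, so the filter deletes at most $\beta N$ points.

For $\alpha=1$, take
$$J=\Big\lfloor\frac{(1-3\theta)\ln N}{\theta}\Big\rfloor,\qquad c_j=\lfloor N^{1-\theta}e^{-\theta j}\rfloor,\qquad r_j=1+\frac{j-1}J.$$
For large $N$, we have $1-c_j/c_{j-1}\ge\theta(1-\theta)$ and $\ln(N/c_j)\ge\theta j$. The sum in (1) is then at least $(1-\theta)\theta^2J^2/2\ge(1-7\theta)f_1(N)$.

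For $\alpha>1$, take $J=t=t(\alpha)$, $\theta<1/(t+1)$ and $c_j=\lceil N^{(t+1-j)\theta}\rceil$. Take $r_j=\hat\alpha^{\,j-1}$, where $\hat\alpha>\alpha$ is rational and $\hat\alpha^t\le2$. Now $c_j/c_{j-1}=o(1)$, so the sum in (1) is at least $(1-(t+1)\theta)f_\alpha(N)$ for large $N$.

In both cases $\beta\le(1-\epsilon)(1+\theta)^2f_\alpha(N)$. Hence (1) holds for a sufficiently small constant $\theta$, and NP = RP.

To obtain $z\ge k^2$, replace each point by $W=k^2$ copies at mutual distance 1, and set $z=WN$. Now $K=k\le N^{1+\theta}$. Mapping copies to their originals does not increase distances. So any solution for the new instance gives one for the old instance, in which a point is discarded only if all its copies are. Conversely, the solution of Lemma 15 lifts to the new instance. Thus $r^*$ and the separation are unchanged. A filter that deletes at most $\beta WN$ copies yields in the same way a valid output of at most $\beta N$ original points, and Lemma 16 applies again. ∎

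## Algorithm for MPC Outlier Removal

In this section, we prove Theorem 4. In constant dimension, a net estimates covering numbers within a constant factor, and it suffices to delete its lightest neighborhoods. Computing nets from a partition of space follows Czumaj et al. (2025).

Scale the input so that pairwise distances lie in $[1,\Delta]$, where $\Delta\le\mathrm{poly}(n)$. If $n-z\le k$, delete any $z$ points. Otherwise, $1/2\le r^*\le\Delta$. We may assume $\gamma\le3$. Fix $\eta>0$ with $2(1+\eta)^2\le\gamma$. The *guesses* are the $O(\log n)$ numbers $\rho=(1+\eta)^i/2$, $i\ge0$, up to $(1+\eta)\Delta$. A guess is *good* if $r^*\le\rho\le(1+\eta)r^*$.

> **Algorithm 4: MPC-LOR$(P,k,z)$**
>
> **Input:** A $\gamma$-separated instance in $\mathbb R^d$.
> **Output:** A set $D\subseteq P$.
>
> 1. For all guesses $\rho$ in parallel, perform steps 2–4.
> 2. Take a grid whose cells have diameter $\eta\rho$, and choose one input point to represent each nonempty cell. Compute a maximal set $S$ of representatives with pairwise distances greater than $2\rho$.
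> 3. For $q\in S$, let $B_q$ consist of the points whose representative is within $(2+\eta)\rho$ of $q$.
> 4. Assign each nonempty cell to one $B_q$ containing it. Call $\rho$ *successful* if some $k$ members of $S$, or all of them if $|S|<k$, receive at least $n-z$ points.
> 5. Let $\rho_0$ be the least successful guess. For each guess in $[\rho_0,\gamma\rho_0]$, sort the sets $B_q$ of size at most $z$ by increasing size. Select the longest prefix whose sizes sum to at most $(a^2+a+1)z$.
> 6. Return the union $D$ of the selected sets.

The sets $B_q$ cover $P$. Each contains all input points within $2\rho$ of $q$, and lies within distance $2(1+\eta)\rho$ of $q$. Here $a=a(d)$ is a constant such that each point belongs to at most $a$ of these sets, and every ball of radius $3r$ can be covered by $a$ balls of radius $r$. It exists by a volume argument.

**Lemma 17.** *Algorithm 4 is lossless and deletes $O(z)$ points.*

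*Proof.* Step 5 considers $O(1)$ guesses, which gives the size bound.

Fix a good guess $\rho$. Each $B_q$ lies within $\gamma r^*$ of $q$, so it consists only of inliers or only of outliers. Distinct inliers of $S$ lie in distinct optimal balls. There are thus at most $k$ of them, and $\rho$ is successful. On the other hand, the success of $\rho_0$ implies $r^*\le2(1+\eta)\rho_0$. Therefore $\rho\in[\rho_0,\gamma\rho_0]$, and step 5 considers $\rho$.

All outlier sets $B_q$ occur in the sorted list, and their sizes sum to at most $az$. If the whole list is selected, every outlier is deleted. Otherwise, let $\tau\le z$ be the size of the first unselected set. At most $az/\tau$ outlier sets are unselected. Hence $a^2z/\tau$ balls of radius $r^*$ suffice for the surviving outliers.

The selected sizes sum to more than $(a^2+a)z$, and each is at most $\tau$. So more than $a^2z/\tau$ inlier sets are selected. For each of them, all points of an optimal ball containing $q$ are deleted, and these balls are distinct. Reusing them for the surviving outliers gives a cover by at most $k$ balls of radius $r^*$. ∎

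The following lemma completes the proof of Theorem 4.

**Lemma 18.** *Algorithm 4 runs in $O(1)$ rounds with local space $O(n^\delta)$ and total space $O(n\log n)$.*

*Proof.* Sorting gives the representatives and the cell counts. Color the cells by their coordinates modulo a constant, so that cells of the same color are more than $2\rho$ apart. Build $S$ greedily, one color at a time. There are $O(1)$ colors, and each cell exchanges $O(1)$ words with $O(1)$ nearby cells. The sizes $|B_q|$ and the assignments are computed in the same way. The remaining steps use sorting, prefix sums and broadcasting. Each guess takes $O(n)$ space. ∎

## Conclusion

We have shown that separated outliers can be removed with no loss in radius and no extra centers, although finding an optimal clustering remains hard. Unless NP = RP, the polynomial-time threshold is $\frac12z\ln^2K$ deletions for lossless removal, and $t(\alpha)z\ln K$ for a loss $\alpha\in(1,2)$. In constant dimension, $O(z)$ deletions and $O(1)$ MPC rounds suffice. The best constant in the Euclidean bound remains open.
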